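\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Imp}{\mathcal{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Concave Market Impact from Marginal Efficiency\\ in the Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Challet, Marsili and Zhang suggested that speculators who are free to leave a
market keep it at the edge of efficiency. We prove that this marginal state has
a power-law price impact. The setting is the on-line grand-canonical Minority
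Game with random information, generic positive trading costs, and Gaussian
order flow from producers and noise traders. The market is large, the learning
time is a large multiple of the number of information patterns, and an order is
executed at a small constant rate over at least one learning time. On any fixed
horizon, the mean impact of a completed order of volume $Q$, measured $t$
learning times after its start, is
$Q\,[\sqrt{\ln(et)/t}+(\theta/t)^{1/3}+\delta]$ up to constant factors. Here
$\theta=1$ for best response, $\theta$ is small for slow learning, and $\delta$
is the mean loss of a producer. With enough speculators, $\delta$ is of the
order of the trading cost. For small costs the impact at a fixed execution rate
therefore grows as $Q^{2/3}$ under best response, and as $\sqrt{Q\ln Q}$ under
slow learning, over a wide range of volumes. Earlier work on this game found
only linear or saturating impact.
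\end{abstract}

\section{Introduction}

Challet, Marsili and Zhang \cite{CMZ} turned the Minority Game (MG) \cite{CZ}
into a model of a market with three kinds of participants. Producers create
predictable demand, speculators learn to trade against it, and noise traders
act at random. Two ideas run through their work. The first is that markets are
\emph{marginally efficient}: they allowed speculators to abstain, and their
simulations showed a market that stays close to the transition between the
predictable and the unpredictable phase. The second is that a trading strategy
must be judged together with its \emph{market impact}. We show here that the
first idea determines the form of the second.

In real markets the impact of a large order, executed in small pieces, is a
concave function of its volume $Q$. Reported exponents range from $0.5$ to
$0.8$ \cite{Toth,Barato}. Barato, Mastromatteo, Bardoscia and Marsili
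\cite{Barato} asked whether the MG accounts for this. Using replicas and
simulations at zero trading cost, away from the critical point, they found that
the impact grows linearly during the order in the predictable phase, and that
it saturates in the unpredictable phase. They regarded the lack of a concave
law as a shortcoming of the model, and suggested changing the price mechanism.

Other explanations of concavity rely on the shape of a latent order book
\cite{Toth,Donier}, on heavy-tailed order sizes or long-memory order flow
\cite{Farmer,BGPW,JR}, on Bayesian detection of the order \cite{SM}, or on the
requirement that impact be diffusive \cite{Bonart}. Our explanation keeps the
linear price mechanism of the MG and puts no power law into the model. It
starts from the counting argument in Appendix A of Ref.~\cite{CMZ}: at the edge
of efficiency there are just as many undecided speculators as there are
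information patterns. Such a market can only barely absorb a new order, and
absorbs it slowly.

We use the standard grand-canonical game of Challet and Marsili \cite{CM}, in
which each speculator has one strategy and a trading cost. Their replica
solution gives its static properties. The product form of the stationary state,
in a continuous-time approximation, is due to Marsili and Challet \cite{MC}. The
closest precedent for the mechanism lies outside finance. DeGiuli, Lerner,
Brito and Wyart \cite{DLBW} showed, by variational and effective-medium
arguments, that weak contacts change the vibrational spectrum of a barely rigid
packing. For a flat distribution of forces their density of states is
$\omega^{-1/3}$, which corresponds to the exponent $2/3$ in an overdamped
harmonic network. The MG is not harmonic, and under best response it is not
even continuous. Our results are proved for the discrete game itself. The
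longer estimates are collected in the appendices.

\section{Main results}

The following statements concern the game of Section~\ref{formalism}. Items 2
to 4 hold for the mean impact, up to constant factors, on any fixed horizon.
They require a large market, a learning time that is a large multiple of the
number of patterns, and a small execution rate.

\begin{enumerate}
\item Marginal efficiency needs no tuning. Let $1-\delta$ be the mean number of
undecided speculators per pattern. Then $\delta$ is exactly the mean loss of a
producer. In a large market with enough speculators it is of the order of the
trading cost $\epsilon$ (Theorem~\ref{marginal}).

\item A single formula describes the impact for every density of speculators
and producers. After $t$ learning times, the fraction of a completed order that
remains in the price is $\sqrt{\ln(et)/t}+(\theta/t)^{1/3}+\delta$
(Theorem~\ref{law}). This is our main result.

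\item With enough speculators, best response gives a two-thirds law. At a fixed
execution rate the impact grows as $Q^{2/3}$, and after the order it decays as
$t^{-1/3}$. This lasts until $t\sim\epsilon^{-3}$.

\item In the same market, slow learning gives a square-root law with a
logarithmic correction, at least until $t\sim\min(\theta^{-2},\epsilon^{-2})$.
\end{enumerate}

\section{Formalism and review}\label{formalism}

There are $P$ information patterns and $N=\lfloor n_sP\rfloor$ speculators.
Speculator $i$ has a strategy $a_i\in\{\pm1\}^P$, drawn uniformly. The net
order of the $N_p=n_pP$ producers on pattern $\mu$ is a centered Gaussian
variable $\Omega^\mu$ of variance $N_p$. The $a_i$ and the $\Omega^\mu$ form the
quenched disorder. In round $k=0,1,\dots$ a pattern $\mu(k)$ is drawn
uniformly, and the noise traders submit a centered Gaussian net order
$\zeta(k)$ of variance $N_n>0$. All these variables are independent. The excess
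demand, the scores and the log-price obey
\begin{align}
A(k)&=\sum_{i=1}^N\phi_i(k)\,a_i^{\mu(k)}+\Omega^{\mu(k)}+\zeta(k)+h(k),\\
U_i(k+1)&=U_i(k)-a_i^{\mu(k)}A(k)-\epsilon_i,\qquad U_i(0)=0,\\
p(k+1)&=p(k)+A(k),
\end{align}
where $h(k)$ is the order whose impact we measure. Speculator $i$ trades
($\phi_i=1$) with probability $1/(1+e^{-\Gamma U_i(k)})$, using independent
randomness, and otherwise abstains ($\phi_i=0$). We allow $\Gamma=\infty$. This
is the \emph{best response} rule of Ref.~\cite{CMZ}: trade if and only if
$U_i>0$.

The costs $\epsilon_i>0$ are deterministic and \emph{generic}, meaning linearly
independent over the rationals. Costs drawn independently from any continuous
law, however narrow, are almost surely generic. This assumption only serves to
exclude degeneracies.

The \emph{learning time} $\tau$, counted in rounds, and three ratios derived
from it are
\begin{equation}
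\tau=\frac1\Gamma+\frac{N_n}{2},\qquad \theta=\frac{N_n}{2\tau},\qquad
\kappa=\frac1{\Gamma\tau}=1-\theta,\qquad \Lambda=\frac{\tau}{P}.
\end{equation}
Best response has $\theta=1$, and slow learning means $\theta\ll1$. The usual
thermodynamic limit is $P\to\infty$ at fixed $n_s,n_p,\theta,\Lambda$. We assume
$\Lambda\ge1$ and $N\ge1$ throughout.

\subsection{Notations}

The densities $n_s,n_p>0$ are fixed. The letters $c,C$ denote positive
constants that depend only on them, and $f\asymp g$ means $cg\le f\le Cg$. A
constant $C_*$ may also depend on $\theta$ and on a time horizon $T$. Unless
stated otherwise, $\E$ averages over all randomness, including the disorder.

Let $\one_\mu$ be the standard basis of $\R^P$, and put
\[
e_i=-\frac{a_i}{\sqrt P},\qquad b=\frac{\Omega}{\sqrt P},\qquad
x_k=\frac{\sqrt P}{\tau}\sum_{j<k}A(j)\,\one_{\mu(j)} .
\]
The $e_i$ are unit vectors, and $b$ has independent entries of variance $n_p$.
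Let $\Xi$ be the matrix with rows $e_i$, and $\|\Xi\|$ its operator norm. Each
moment of
\[
R=1+\|\Xi\|+|b|/\sqrt P
\]
is bounded uniformly in $P$ \cite{Vershynin}.

Put $\ell_\kappa(y)=\kappa\ln(1+e^{y/\kappa})$ and $\sigma_\kappa=\ell_\kappa'$,
with $\ell_0(y)=y_+$ and $\sigma_0(y)=1_{y>0}$. The rescaled score is
$y_i=U_i/\tau=e_i\cdot x_k-\epsilon_ik/\tau$, and speculator $i$ trades with
probability $\sigma_\kappa(y_i)$. With $\mu=\mu(k)$, the game reads
\begin{equation}\label{step}
x_{k+1}-x_k=\frac P\tau\Big(b-\sum_i\phi_ie_i\Big)_{\!\mu}\one_\mu
+\frac{\sqrt P}{\tau}\big(\zeta(k)+h(k)\big)\one_\mu .
\end{equation}
Given the disorder and the past, the first term has mean
$\tau^{-1}\big(b-\sum_i\sigma_\kappa(y_i)e_i\big)$ and mean square norm at most
$CR^2P^2/\tau^2$.

\subsection{Quantities of interest}

Let $w$ be the unique minimizer of
$\frac12|w-b|^2+\sum_i(e_i\cdot w-\epsilon_i)_+$, and put
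$r_i=e_i\cdot w-\epsilon_i$. The minimizer is characterized by
\begin{equation}\label{kkt}
w=b-\sum_im_ie_i,\qquad m_i\in[0,1],\qquad
m_i=1\ \text{if } r_i>0,\quad m_i=0\ \text{if } r_i<0 .
\end{equation}
This is the minimization problem of Ref.~\cite{CM} in dual form. The map
$b\mapsto w$ is a proximal map, so it is $1$-Lipschitz. It fixes $0$, so
$|w|\le|b|$.

Appendix~\ref{coupling} shows that $\tau x_k/k\to w$ when $h\equiv0$. Hence the
time average of $A$ on pattern $\mu$ is $\langle A^\mu\rangle=\sqrt P\,w_\mu$.
The predictability $H=P^{-1}\sum_\mu\langle A^\mu\rangle^2$ equals $|w|^2$, and
the producers lose $P^{-1}\sum_\mu\Omega^\mu\langle A^\mu\rangle=b\cdot w$ per
round.

We call the speculators in $B=\{i:r_i=0\}$ \emph{undecided}, and the others
\emph{frozen}. The vectors $e_i$, $i\in B$, are linearly independent. Otherwise
the integer vectors $a_i$, $i\in B$, would satisfy a rational relation, and
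$\epsilon_i=e_i\cdot w$ would pass it on to the costs. Therefore the $m_i$ are
unique and $|B|\le P$. We define
\begin{equation}
\delta=1-\E|B|/P .
\end{equation}

Finally, let $s\le t$, with $s\tau$ and $t\tau$ positive integers. An order of
rate $h$ and duration $s$, started in round $k_0$, has $h(k)=h$ for
$k_0\le k<k_0+s\tau$ and $h(k)=0$ otherwise. Its volume is $Q=hs\tau$. Write
$\E_{k_0}$ for the average in the game with this one order. The \emph{impact}
$\Imp(s,t)$ is any limit point, as $k_1\to\infty$ at fixed $P$, of
\begin{equation}
\frac1{k_1}\sum_{k_0<k_1}\E_{k_0}\big[p(k_0+t\tau)-p(k_0)\big].
\end{equation}
All our bounds hold for every limit point. The mean price change without an
order vanishes by symmetry, so up to normalization this is the quantity studied
in Ref.~\cite{Barato}.

\section{Speculators and producers}

Let $\mathcal Z=\{\sum_im_ie_i:m\in[0,1]^N\}$ be the set of producer flows that
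the speculators are able to cancel. We call the market \emph{crowded} if, for
some $\varkappa>0$,
\[
\Prob\big((1+\varkappa)b\in\mathcal Z\big)\to1\qquad\text{as }P\to\infty .
\]
In words, $H=0$ could be reached at zero cost even with slightly more
producers. This is the interior of the symmetric phase. The replica method
places its boundary at $n_s\simeq4.15$ for $n_p=1$ \cite{CM}, but we do not use
that value.

\begin{theorem}[Marginal efficiency]\label{marginal}
Let the costs be generic.
\begin{itemize}
\item[(a)] $H>0$ almost surely, and $\E H\le\E\,b\cdot w=N_p\,\delta$.
\item[(b)] Suppose $\epsilon\le\epsilon_i\le2\epsilon$ for all $i$, with
$\epsilon\le1$. Then $\delta\ge c\epsilon$. If the market is crowded, then also
$\delta\le C\epsilon+o(1)$ as $P\to\infty$, uniformly in the costs.
\item[(c)] The market is crowded if $n_s/\sqrt8-2\sqrt{n_s}>\sqrt{n_p}$.
\end{itemize}
\end{theorem}

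Part (a) is an exact counterpart of the replica formula for the producers' gain
in Ref.~\cite{CMZ}. Its proof uses Stein's identity as it is used for the lasso
\cite{ZHT}.

\begin{proof}
(a) Fix the strategies, and fix a partition of the speculators into $B$, $B_+$
and $B_-$ according to the sign of $r_i$. Let $\mathcal W$ be the set of $w$
that produce these signs. If it is not empty, it is a relatively open subset of
an affine space parallel to $\{e_i:i\in B\}^\perp$. By \eqref{kkt}, the partition
occurs exactly when
\begin{equation}\label{cell}
b=w+\sum_{i\in B_+}e_i+\sum_{i\in B}m_ie_i,\qquad
(w,m_B)\in\mathcal W\times[0,1]^B .
\end{equation}
This is an invertible affine change of variables. So almost surely $0<m_i<1$
for all $i\in B$, and $\partial w/\partial b$ is an orthogonal projection of rank
$P-|B|$. Gaussian integration by parts gives
$\E\,b\cdot w=n_p\E(P-|B|)=N_p\delta$. Next, \eqref{kkt} gives
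\begin{equation}\label{balance}
b\cdot w=|w|^2+\sum_im_i\epsilon_i+\sum_i(r_i)_+\ \ge H .
\end{equation}
If $w=0$, then every $r_i$ is negative, so $m=0$ and $b=0$. This has
probability zero.

(b) By \eqref{kkt}, \eqref{balance} and $\|\Xi\|\ge1\ge\epsilon$,
\[
|b|^2\le2|w|^2+2\|\Xi\|^2\sum_im_i\le2\epsilon^{-1}\|\Xi\|^2\;b\cdot w .
\]
Since $b$ and $\Xi$ are independent,
$\delta\ge\frac\epsilon2\E\|\Xi\|^{-2}\ge c\epsilon$. If
$(1+\varkappa)b=\sum_im_i^0e_i$ with $m^0\in[0,1]^N$, then by \eqref{balance}
\[
(1+\varkappa)\,b\cdot w=\sum_im_i^0(\epsilon_i+r_i)\le2\epsilon N+b\cdot w .
\]
So $b\cdot w\le2\epsilon N/\varkappa$ on this event. In a crowded market the
complementary event contributes $o(P)$ to $\E\,b\cdot w$, because
$b\cdot w\le|b|^2$.

(c) The convex set $\mathcal Z$ contains the centered ball of radius
$\rho=\min_{|u|=1}\sum_i(e_i\cdot u)_+$. Khintchine's inequality with its sharp
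constant \cite{Szarek} gives $\E(e_i\cdot u)_+\ge(8P)^{-1/2}$. Symmetrization and
the contraction principle \cite{BLM} then give
$\E\rho\ge N/\sqrt{8P}-2\sqrt N$. Replacing $e_i$ by an independent copy $e_i'$
raises $\rho$ by at most $|e_i'\cdot u^*|$, where $u^*$ is a minimizer. The
Efron--Stein inequality gives $\Var\rho\le N/P$. Since
$|b|/\sqrt P\to\sqrt{n_p}$ in probability, the claim follows.
\end{proof}

The producers have a second effect. They spread the frequencies $m_i$ of the
undecided speculators over the whole interval $(0,1)$, up to its ends.

\begin{lemma}\label{flat}
For measurable $f\ge0$ on $(0,1)$ and $i\ne j$,
\[
c\,\Prob(i\in B)^2\!\int\! f\ \le\ \E\big[1_{i\in B}f(m_i)\big]\ \le\ C\!\int\! f,
\qquad
\E\big[1_{i,j\in B}f(m_i)f(m_j)\big]\le C\Big(\int\! f\Big)^2 .
\]
\end{lemma}

\begin{proof}
Suppose $i,j\in B$. Condition on the strategies, the partition, $w$, and all
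frequencies except $m_i,m_j$. By \eqref{cell}, this pair has a density on
$(0,1)^2$ proportional to $\exp(-|b|^2/2n_p)$. Moving the pair from its actual
value to any other point of the square changes $|b|^2/2$ by at most
$D=|e_i\cdot b|+|e_j\cdot b|+2$. So the density lies everywhere between
$e^{-2D/n_p}$ and $e^{2D/n_p}$. The same holds for a single frequency, with
$D=|e_i\cdot b|+1$.

Without conditioning, $e_i\cdot b$ is Gaussian with variance $n_p$, so
$\E e^{2D/n_p}\le C$. This proves both upper bounds. The lower bound follows from
$\Prob(i\in B)^2\le\E[1_{i\in B}e^{-2D/n_p}]\;\E e^{2D/n_p}$.
\end{proof}

\section{Market impact}

Define
\begin{equation}\label{Phi}
\Phi(t)=\sqrt{\frac{\ln(et)}{t}}+\Big(\frac\theta t\Big)^{1/3}+\delta,
\qquad t\ge1 .
\end{equation}

\begin{theorem}[Impact law]\label{law}
There are constants $c,C>0$, depending only on $n_s$ and $n_p$, with the
following property. For every $\theta\in(0,1]$ and $T\ge1$ there are
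$P_0,\Lambda_0,\lambda_0>0$ such that, if
\[
P\ge P_0,\qquad\tau\ge\Lambda_0P,\qquad0<|h|\le\lambda_0\sqrt P,
\]
then for all generic costs and all $1\le s\le t\le T$,
\begin{equation}
c\,\Phi(t)\ \le\ \frac{\Imp(s,t)}{Q}\ \le\ C\,\Phi(t).
\end{equation}
\end{theorem}

The constants $c,C$ do not depend on $T$, on $\theta$ or on the costs, so the
theorem identifies the exponents. Also, $\Lambda_0$ does not depend on $P$. Under
best response the condition on $\tau$ asks for a large but fixed number of noise
traders per pattern. The allowed rates range from that of a single ordinary
agent, $h=1$, up to a fixed fraction of the producers' typical net order.

At a fixed rate $h>0$, an order of volume $Q$ ends at time $t=Q/h\tau$.
Theorems~\ref{marginal} and \ref{law} give the impact at that moment.

\begin{corollary}
Let the market be crowded, and let $\epsilon\le\epsilon_i\le2\epsilon\le2$. Under
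the conditions of Theorem~\ref{law}, with $P_0$ now depending also on
$\epsilon$,
\[
\Imp(t,t)\asymp
\begin{cases}
(h\tau)^{1/3}\,Q^{2/3}&\text{if }\theta=1\text{ and }t\le\epsilon^{-3},\\[2pt]
\sqrt{h\tau\,Q\,\ln(eQ/h\tau)}&\text{if }t\le\min(\theta^{-2},\epsilon^{-2}),\\[2pt]
\epsilon\,Q&\text{if }t\ge\epsilon^{-3}.
\end{cases}
\]
\end{corollary}

If instead $\E H/P$ stays away from zero, so does $\delta$, and the impact is of
order $Q$ at all these times. The term $\delta Q$ agrees in order of magnitude
with the permanent impact computed in Ref.~\cite{Barato}. The other two terms of
\eqref{Phi} are new.

The exponents have a simple interpretation. Each undecided speculator holds one
of the $P$ directions of the cumulated demand $x$ in place, like a spring. A
speculator who almost never trades, or almost always trades, is a weak spring.
Under best response her score wanders over a distance of order
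$1/\min(m_i,1-m_i)$. Suppose that $x$ has moved by a mean square distance $I$ per
direction. By Lemma~\ref{flat}, a fraction of order $I^{-1/2}$ of the springs has
not yet been felt. These directions are still free, as is the fraction $\delta$
that has no spring. So $I/t\approx I^{-1/2}+\delta$, which gives
$I\approx t^{2/3}+\delta t$. The next two sections contain the proof.

\section{Noise traders}\label{noise}

The noise traders probe the market all the time, and the market cannot tell
their orders from ours. We use this to express the impact through the
fluctuations of an auxiliary diffusion.

Put $\kappa'=\kappa$ if $\theta<1$, and $\kappa'=1/\Lambda$ if $\theta=1$. Then
$0<\kappa'\le1$ and $\theta+\kappa'\ge1$. Fix the disorder. For $i\in B$ let
$V_i(y)=\ell_{\kappa'}(y)-m_iy$, and consider
\begin{equation}\label{sde}
dX=-F\,dt+\sqrt{2\theta}\,dW,\qquad F=\sum_{i\in B}V_i'(Y_i)\,e_i,\qquad
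Y_i=e_i\cdot X,
\end{equation}
where $W$ is a standard Brownian motion in $\R^P$. The process
$Y=(Y_i)_{i\in B}$ has generator
$\mathcal L=\sum_{i,j}(e_i\cdot e_j)(\theta\partial_i-V_i')\partial_j$. It is
therefore reversible for the product law $\pi=\bigotimes_i\pi_i$ with
$\pi_i\propto e^{-V_i/\theta}$, as in Ref.~\cite{MC}. We choose $X(0)$ in the
span of the $e_i$, $i\in B$, so that $Y(0)$ has law $\pi$. Write $\E_\pi$ for
averages over this process at fixed disorder, and define
\begin{equation}
I(t)=\frac{\E_\pi|X(t)-X(0)|^2}{2\theta P},\qquad \bar I(t)=\E\,I(t).
\end{equation}

The product $(X(t)-X(0))\cdot\int_0^tF$ equals
$\sum_i(Y_i(t)-Y_i(0))\int_0^tV_i'(Y_i)$. It is odd under time reversal, so its
mean is zero; this argument is standard \cite{KV}. With \eqref{sde} it gives
\begin{equation}\label{GK}
I(t)=\frac{\E_\pi\,W(t)\cdot(X(t)-X(0))}{\sqrt{2\theta}\,P}
=t-\frac1{\theta P}\int_0^t(t-u)\,\E_\pi[F(0)\cdot F(u)]\,du .
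\end{equation}
By reversibility the last integrand is nonnegative. So $I$ is concave with
$I(0)=0$. Being nonnegative on $[0,\infty)$, it is also nondecreasing.

\begin{proposition}\label{response}
For $0<|h|\le\sqrt P$ and $1\le s\le t\le T$,
\[
\Big|\frac{\Imp(s,t)}{h\tau}-\big[\bar I(t)-\bar I(t-s)\big]\Big|
\le C_*\Big(\frac{|h|}{\sqrt P}+\Lambda^{-1/12}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{coupling}. The error is uniform in $P$ and in the
costs, and no estimate of a mixing time is needed.

\section{Soft modes}

It remains to estimate $\bar I$. Let $\chi_i=\chi(m_i)=\Var(\pi_i)/\theta$. Under
$\pi_i$, the variable $\sigma_{\kappa'}(Y_i)$ has a Beta law with parameters
$\kappa'm_i/\theta$ and $\kappa'(1-m_i)/\theta$. So $Y_i/\kappa'$ is the
difference of the logarithms of two independent Gamma variables with these
shapes. For shape $a$, such a logarithm has variance
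$\sum_{j\ge0}(a+j)^{-2}\asymp a^{-1}+a^{-2}$. With $\bar m=\min(m,1-m)$ we obtain
\begin{equation}\label{chi}
\chi(m)\asymp\frac{\kappa'}{\bar m}+\frac\theta{\bar m^2}
\asymp\frac1{\bar m}+\frac\theta{\bar m^2}.
\end{equation}

For stiffnesses $d=(d_i)_{i\in B}$ with $d_i\ge0$, define
\[
g_t(d)=\frac1P\Tr\Big(\frac1t+\sum_{i\in B}d_i\,e_ie_i^{\sf T}\Big)^{-1},
\qquad S(d,\gamma)=\frac1P\sum_{i\in B}\frac1{1+d_i\gamma}.
\]
The next result places the nonlinear dynamics between two harmonic networks.
In one of them the stiffnesses depend on the scores.

\begin{proposition}\label{sandwich}
At fixed disorder there are positive functions $d_i(Y_i)$ such that, for all
$t>0$,
\begin{equation}\label{two}
\tfrac15\,\E_\pi\,g_t\big(d(Y)\big)\ \le\ I(t)\ \le\ 2\,g_t(1/\chi).
\end{equation}
They satisfy $\pi_i(d_i\le256/\chi_i)\ge\frac14$, and
$\pi_i(d_i>K)\le2/(\theta\sqrt K)$ for $K\ge1$.
\end{proposition}

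The set $B$ and the stiffnesses depend on the strategies. We therefore need the
Marchenko--Pastur equation to hold for all choices of them at once.

\begin{lemma}\label{MP}
For fixed $K$ and $T$ there are random variables $\varrho_P\ge0$, depending only
on the strategies, such that $\E\varrho_P\to0$ and
\[
\Big|\frac{g_t(d)}t-\Big(1-\frac{|B|}P\Big)-S\big(d,g_t(d)\big)\Big|\le\varrho_P
\]
for all subsets $B\subset\{1,\dots,N\}$, all $d\in[0,K]^B$ and all $0<t\le T$.
\end{lemma}

These two results are proved in Appendices~\ref{variational} and
\ref{resolvent}. Together with Lemma~\ref{flat} they give the exponents.

\begin{proposition}\label{msd}
If $P\ge P_0(\theta,T)$, then $\bar I(t)\asymp t\,\Phi(t)$ for $1\le t\le T$,
uniformly in $\Lambda\ge1$ and in the costs.
\end{proposition}

\begin{proof}
By \eqref{chi}, for $\gamma\ge1$,
\[
\Psi(\gamma):=\int_0^1\min\Big(1,\frac{\chi(m)}\gamma\Big)dm
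\asymp\frac{\ln(e\gamma)}\gamma+\sqrt{\frac\theta\gamma}.
\]
Take $\gamma=\gamma_1+\gamma_2$, where $\gamma_1=\sqrt{t\ln(et)}$ and
$\gamma_2=\theta^{1/3}t^{2/3}$. Then $t\Phi(t)=\gamma+\delta t$ and
$\sqrt t\le\gamma\le2t$. Hence $\ln(e\gamma)\asymp\ln(et)$, and
\begin{equation}\label{fixed}
t\Psi(\gamma)\asymp\gamma_1^2/\gamma+\gamma_2^{3/2}/\gamma^{1/2}\asymp\gamma .
\end{equation}
The function $S(d,\cdot)$ is nonincreasing. Distinguishing the cases
$g_t(d)\le\gamma$ and $g_t(d)>\gamma$ in Lemma~\ref{MP}, we get, for
$d\in[0,K]^B$,
\begin{equation}\label{cases}
\min\{\gamma,\,tS(d,\gamma)\}-t\varrho_P\ \le\ g_t(d)\ \le\
\gamma+t\Big(1-\frac{|B|}P\Big)+tS(d,\gamma)+t\varrho_P .
\end{equation}

\emph{Upper bound.} The stiffnesses $1/\chi_i$ are bounded, by \eqref{chi}.
Lemma~\ref{flat} gives $\E S(1/\chi,\gamma)\le C\Psi(\gamma)$. By \eqref{two},
\eqref{fixed} and \eqref{cases}, $\bar I(t)\le C(\gamma+\delta t)$ for large $P$.

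\emph{Lower bound.} The matrix $\sum_{i\in B}d_ie_ie_i^{\sf T}$ has a kernel of
dimension at least $P-|B|$. So \eqref{two} gives $\bar I(t)\ge\delta t/5$. If
$\delta>1/2$ this suffices, because $\gamma\le2t$.

Suppose $\delta\le1/2$. Let $d^K_i=\min(d_i(Y_i),K)$. Then
\[
S(d^K,\gamma)\ \ge\ S_0:=\frac1{257P}\sum_{i\in B}
1_{\{d_i(Y_i)\le256/\chi_i\}}\min(1,\chi_i/\gamma).
\]
We have $\sum_i\Prob(i\in B)^2\ge(\E|B|)^2/N\ge cP$. Lemma~\ref{flat} and
Proposition~\ref{sandwich} therefore give
\[
\E S_0\ge c\Psi(\gamma),\qquad \E S_0^2\le C\Psi(\gamma)^2+C/P .
\]
By \eqref{fixed}, $\Psi(\gamma)^2\ge c/T$. So for $P\ge T$ the Paley--Zygmund
inequality shows that $S_0\ge c\Psi(\gamma)$ with probability at least $c$. By
\eqref{fixed} and \eqref{cases}, $\E g_t(d^K)\ge c\gamma-T\,\E\varrho_P$.

Changing one stiffness is a perturbation of rank one, and changes $g_t$ by at
most $t/P$. Removing the truncation thus gives
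\[
5\bar I(t)\ \ge\ c\gamma-T\,\E\varrho_P-\frac{2n_sT}{\theta\sqrt K}.
\]
Since $\gamma\ge1$, we can choose $K$ and then $P_0$ so that the right side is at
least $c\gamma/2$. Together with $\bar I(t)\ge\delta t/5$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{law}]
Let $c_1\le C_1$ be the constants in Proposition~\ref{msd}, and put
$\beta=(2C_1/c_1)^2$. Apply that proposition with horizon $\beta T$. By
\eqref{Phi}, $\beta t\,\Phi(\beta t)\ge\sqrt\beta\,t\Phi(t)$. Hence
$\bar I(\beta t)-\bar I(t)\ge C_1t\Phi(t)$. Concavity of $\bar I$ now gives
\[
\frac{C_1}{\beta}\Phi(t)\le\frac{\bar I(\beta t)-\bar I(t)}{(\beta-1)t}
\le\frac{\bar I(t)-\bar I(t-s)}s\le\frac{\bar I(t)}t\le C_1\Phi(t).
\]
Recall that $Q=hs\tau$, $s\ge1$ and $\Phi(t)\ge T^{-1/2}$. Choose $\lambda_0\le1$
and $\Lambda_0$ so that the error in Proposition~\ref{response} is at most
$C_1/(2\beta\sqrt T)$. The theorem follows.
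\end{proof}

\section{Conclusions}

Marginal efficiency leaves a measurable trace in prices. In a crowded market
with small costs, the number of undecided speculators falls just short of the
number of patterns, and many of them are nearly frozen. These two facts produce
a concave impact and a power-law decay. The exponents $1/2$ and $2/3$ both lie
in the observed range, and the learning rule selects between them. The linear
part of the impact is set by the mean loss of a producer.

The result has limits. It gives exponents and crossovers, but no amplitudes. It
concerns the mean over the disorder, with the time average taken before
$P\to\infty$. The required ratio $\tau/P$ depends on the horizon and on $\theta$,
so fast learning with few noise traders is not covered. The impact is concave
in the volume at a fixed rate, but proportional to the rate at a fixed
duration. This is the form that the square-root law takes at low participation
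in latent order book models \cite{Donier}; we do not obtain a rate-independent
law. Finally, the same function $I$ measures the fluctuations of the diffusion
\eqref{sde}, so these are subdiffusive in the concave regime. Whether persistent
order flow restores diffusive prices in this game, as it does in
Ref.~\cite{BGPW}, is an open question.

\appendix

\section{From the game to the diffusion}\label{coupling}

We prove Proposition~\ref{response}. Write $x(t)=x_{\lfloor\tau t\rfloor}$ for
the game without an order, and let
$\mathcal N(t)=\frac{\sqrt P}\tau\sum_{k<\lfloor\tau t\rfloor}\zeta(k)\one_{\mu(k)}$
be its cumulated noise. For a process $Z$ put $\Delta_tZ=Z(t_0+t)-Z(t_0)$, where
$t_0=k_0/\tau$. For random vectors that depend on $k_0$ we use the seminorm
\[
\|Z\|_*^2=\limsup_{k_1\to\infty}\frac1{k_1}\sum_{k_0<k_1}\frac{\E|Z|^2}P .
\]

\subsection{The game without an order}

\begin{lemma}\label{couple}
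The game and the diffusion \eqref{sde} can be coupled so that, for $t\le T$ with
$t\tau$ an integer,
\[
\|\Delta_tx-wt-\Delta_tX\|_*+\|\Delta_t\mathcal N-\sqrt{2\theta}\,\Delta_tW\|_*
\le C_*\Lambda^{-1/12}.
\]
\end{lemma}

\begin{proof}
Until the last step, expectations are taken at fixed disorder.

\emph{Step 1: the noise.} Cut time into blocks of
$\lceil\tau\Lambda^{-2/3}\rceil$ rounds. The duration $\eta$ of a block lies in
$[\Lambda^{-2/3},2\Lambda^{-2/3}]$. Suppose that pattern $\mu$ occurs $k_\mu$ times
in a block. Then $\mathcal N_\mu$ changes by $\sqrt{2\theta k_\mu/\Lambda}\,Z_\mu$,
where the $Z_\mu$ are independent standard Gaussians, independent of the
patterns. If $k_\mu=0$, draw $Z_\mu$ afresh. Let $W$ change by $\sqrt\eta\,Z$ over
the block, and interpolate with an independent Brownian bridge.

The count $k_\mu$ is binomial with mean $\eta\Lambda$, so
$\E(\sqrt{k_\mu}-\sqrt{\eta\Lambda})^2\le\Var(k_\mu)/(\eta\Lambda)\le1$. Hence the
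increment of $\mathcal N-\sqrt{2\theta}\,W$ over a block has mean square norm at
most $2P/\Lambda$. It is centered and independent of earlier blocks. Over part
of a block the mean square norm is at most $CP\eta$. Summing over the blocks of
a window gives $\|\Delta_t\mathcal N-\sqrt{2\theta}\Delta_tW\|_*^2\le
C_*\Lambda^{-1/3}$.

\emph{Step 2: an energy inequality.} Put $\underline t=\lfloor\tau t\rfloor/\tau$,
and
\[
u(t)=x(t)-w\underline t-X(t),\qquad
\tilde F(t)=\sum_{i=1}^N\big(\sigma_\kappa(y_i(t))-m_i\big)e_i .
\]
By \eqref{step}, \eqref{kkt} and Step 1, over a block $[t_1,t_2]$,
\begin{equation}\label{block}
u(t_2)-u(t_1)=-\int_{t_1}^{t_2}(\tilde F-F)\,dt+M .
\end{equation}
Here $M$ is centered given $X(0)$ and the earlier blocks, and
$\E|M|^2\le CR^2P/\Lambda$. Also $|\tilde F|,|F|\le CR\sqrt P$, and
$\E|u(t)-u(t_1)|^2\le CR^2P\eta$ within the block. Expand $|u(t_2)|^2$, and
replace $u(t_1)$ by $u(t)$ in its product with $\tilde F-F$. This gives
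\begin{equation}\label{energy}
\E|u(t_2)|^2-\E|u(t_1)|^2+2\int_{t_1}^{t_2}\E\,u\cdot(\tilde F-F)\,dt
\le CR^2P\big(\eta^{3/2}+\Lambda^{-1}\big)\le CR^2P\Lambda^{-1/3}\eta .
\end{equation}

Extend the notation by $Y_i=e_i\cdot X+r_i\underline t$ for all $i$. Then
$e_i\cdot u=y_i-Y_i$, and $u\cdot(\tilde F-F)=\sum_iD_i$, where
\[
D_i=\big(\sigma_\kappa(y_i)-\sigma_{\kappa'}(Y_i)\big)(y_i-Y_i)\quad(i\in B),
\qquad
D_i=\big(\sigma_\kappa(y_i)-m_i\big)(y_i-Y_i)\quad(i\notin B).
\]

\emph{Step 3: lower bounds on $D_i$.} Let $i\notin B$. The function
$\ell_\kappa(y)-m_iy$ is convex and nonnegative, with subgradient
$\sigma_\kappa-m_i$. Therefore
\[
-D_i\le\ell_\kappa(Y_i)-m_iY_i\le\ell_\kappa\big(|X|-|r_i|\underline t\big)
\le\ell_\kappa\big(-|r_i|\underline t/2\big)+|X|\,1_{|X|>|r_i|\underline t/2}.
\]
The process $X$ is the sum of a stationary process with all moments and a
Brownian motion in $\{e_j:j\in B\}^\perp$. So $\E|X(t)|^4=O(t^2)$, and the mean of
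the right side tends to zero as $t\to\infty$.

Let $i\in B$, and put $\alpha_i=\sigma_\kappa(y_i)-\sigma_{\kappa'}(Y_i)$. If
$\theta<1$, then $0\le\sigma_\kappa'\le1/(4\kappa)$ gives
\begin{equation}\label{D1}
4\kappa\,\alpha_i^2\le D_i .
\end{equation}
If $\theta=1$, then $\alpha_iy_i\ge0$, so $D_i\ge-\alpha_iY_i$. If moreover
$\alpha_iY_i>0$, then $|\alpha_i|\le e^{-\Lambda|Y_i|}$, so
$2\alpha_iY_i\le1/\Lambda$. In either case $|\alpha_iY_i|\le D_i+1/\Lambda$. It
follows that
\begin{equation}\label{D2}
\alpha_i^2\le1_{|Y_i|\le\Lambda^{-1/6}}+\Lambda^{1/6}(D_i+1/\Lambda).
\end{equation}
The indicator has mean at most $\Lambda^{-1/6}$. Indeed, for any $\theta$ the
density $f$ of $\pi_i$ satisfies $|f'|\le f/\theta$, and so
\begin{equation}\label{dens}
\max f\le\tfrac12\textstyle\int|f'|\le1/(2\theta).
\end{equation}

\emph{Step 4: time averages.} Sum \eqref{energy} over blocks. Step 3 bounds the
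means of the $D_i$ from below, so $\E|u(t)|^2=O(t)$. Hence $x(t)/t\to w$ in $L^2$,
as claimed in Section~\ref{formalism}. In particular $y_i/t\to r_i$, and
$\sigma_\kappa(y_i)\to m_i$ in probability for $i\notin B$.

The same sum bounds the upper time average of $\sum_{i\in B}\E D_i$ by
$CR^2P\Lambda^{-1/3}$. By \eqref{D1} or \eqref{D2}, that of
$\sum_{i\in B}\E\alpha_i^2$ is at most $C_*R^2P\Lambda^{-1/6}$. Therefore
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E|\tilde F-F|^2\le C_*R^4P\Lambda^{-1/6}.
\]
Now sum \eqref{block} over the blocks of a window. The terms $M$ are
orthogonal, and at most two blocks are incomplete. So
\[
\E|\Delta_tu|^2\le C_*\Big(\int_{t_0}^{t_0+T}\E|\tilde F-F|^2
+\frac{R^2P}{\eta\Lambda}+R^2P\eta\Big).
\]
The right side is at most $C_*R^2P$ for every $k_0$. Fatou's lemma thus lets us
average over $k_0$ first and over the disorder afterwards. The result is
$\|\Delta_tu\|_*^2\le C_*\Lambda^{-1/6}$.
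\end{proof}

\subsection{An exact formula for the impact}

Let $v\in\{\pm1\}^P$. Multiply $a_i^\mu$ and $\Omega^\mu$ by $v_\mu$, and multiply
$\zeta(k)$ and $h(k)$ by $v_{\mu(k)}$. This multiplies $A(k)$ by $v_{\mu(k)}$ and
leaves all scores unchanged. It also preserves the law of the disorder and of
the noise. Let $x^v$ be the game with order $h(k)v_{\mu(k)}$. Then
\[
\E_{k_0}\big[p(k_0+t\tau)-p(k_0)\big]=\frac\tau{\sqrt P}\,\E\;v\cdot\Delta_tx^v .
\]
This holds for every $v$, so we may take $v$ uniform and independent of
everything else.

The game $x^v$ depends on $v$ only through the sums
$\tilde\zeta(k)=\zeta(k)+h(k)v_{\mu(k)}$. Condition on these sums, the patterns,
the disorder and the speculators' own randomness. Put $\lambda=h/\sqrt P$ and
\[
\omega=\frac{\sqrt P}\tau\sum_{k_0\le k<k_0+s\tau}\tilde\zeta(k)\,\one_{\mu(k)} .
\]
The Gaussian likelihood ratio of $v_\mu=1$ to $v_\mu=-1$ is
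$e^{\lambda\omega_\mu/\theta}$. So the conditional mean of $v_\mu$ is
$\tanh(\lambda\omega_\mu/2\theta)$, and
\begin{equation}\label{exact}
\frac{\E_{k_0}\big[p(k_0+t\tau)-p(k_0)\big]}{h\tau}
=\frac1P\,\E\;\hat v\cdot\Delta_tx^v,\qquad
\hat v_\mu=\frac1\lambda\tanh\frac{\lambda\omega_\mu}{2\theta}.
\end{equation}

\subsection{End of the proof}

Let $k_\mu$ now count the occurrences of $\mu$ during the order. It is binomial
with mean $s\Lambda$, and
$\omega_\mu=\Delta_s\mathcal N_\mu+\lambda v_\mu k_\mu/\Lambda$. Hence
$\E\omega_\mu^4\le C_*$. The inequality $|\tanh a-a|\le a^2$ and
Lemma~\ref{couple} give
\begin{equation}\label{vhat}
\big\|\hat v-\Delta_sW/\sqrt{2\theta}\,\big\|_*\le C_*\big(|\lambda|+\Lambda^{-1/12}\big).
\end{equation}

Run $x^v$ and $x$ with the same randomness. Their difference $q_k$ vanishes at
$k=k_0$. By \eqref{step}, the conditional mean of its increment is
\[
-\frac1\tau\sum_i\big(\sigma_\kappa(y_i+e_i\cdot q_k)-\sigma_\kappa(y_i)\big)e_i
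+\frac{h(k)}{\tau\sqrt P}\,v .
\]
The first term has a nonpositive scalar product with $q_k$, because
$\sigma_\kappa$ is nondecreasing. The increment has mean square norm at most
$CP^2/\tau^2$. Therefore
\[
\E|q_{k+1}|^2\le\Big(1+\frac1\tau\Big)\E|q_k|^2
+\frac{CP}\tau\Big(\lambda^2+\frac1\Lambda\Big).
\]
Iterating this for $t\tau$ rounds and using Lemma~\ref{couple}, we get
\begin{equation}\label{xv}
\|\Delta_tx^v-wt-\Delta_tX\|_*\le C_*\big(|\lambda|+\Lambda^{-1/12}\big).
\end{equation}

Insert \eqref{vhat} and \eqref{xv} into \eqref{exact}, and use the Cauchy--Schwarz
inequality. Up to the stated error, $\Imp(s,t)/h\tau$ equals
\[
\frac{\E\;W(s)\cdot\big(wt+X(t)-X(0)\big)}{\sqrt{2\theta}\,P}.
\]
The term in $w$ vanishes. Write $W(s)=W(t)-(W(t)-W(s))$, and note that
$W(t)-W(s)$ is independent of $X(s)-X(0)$. By stationarity and \eqref{GK}, the
expression equals $\bar I(t)-\bar I(t-s)$. This proves
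Proposition~\ref{response}. \qed

\section{Variational bounds}\label{variational}

We prove Proposition~\ref{sandwich}. The disorder is fixed, sums over $i$ and
$k$ run over $B$, and $z=1/t$.

\subsection{The variational formula and the upper bound}

Let $\hat I=\int_0^\infty e^{-u}I(tu)\,du$. The function $I$ is concave and
nondecreasing with $I(0)=0$. So $I(tu)\ge\min(1,u)I(t)$, and Jensen's inequality
gives $\hat I\le I(t)$. Thus
\begin{equation}\label{laplace}
\hat I\le I(t)\le2\hat I .
\end{equation}
By \eqref{GK},
$z\hat I=1-(\theta P)^{-1}\sum_\mu\E_\pi[F_\mu(z-\mathcal L)^{-1}F_\mu]$. For a
function $\psi(Y)$ write $\nabla\psi=\sum_i(\partial_i\psi)e_i$. Since $\mathcal L$
is self-adjoint,
\[
\E_\pi[f(z-\mathcal L)^{-1}f]
=\sup_{\psi\in H^1(\pi)}\E_\pi\big[2f\psi-z\psi^2-\theta|\nabla\psi|^2\big].
\]
Integration by parts gives $\E_\pi[F\psi]=\theta\,\E_\pi\nabla\psi$. Hence
\begin{equation}\label{var}
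z\hat I=\frac1P\sum_\mu\mathcal E(\one_\mu),\qquad
\mathcal E(v)=\inf_\psi\E_\pi\Big[|v-\nabla\psi|^2+\frac z\theta\psi^2\Big].
\end{equation}

Take $\psi=\sum_i\beta_i(Y_i-\E_\pi Y_i)$. The $Y_i$ are independent, so
\[
\mathcal E(v)\le\min_\beta\Big\{\Big|v-\sum_i\beta_ie_i\Big|^2
+z\sum_i\chi_i\beta_i^2\Big\}
=z\,v^{\sf T}\Big(z+\sum_i\chi_i^{-1}e_ie_i^{\sf T}\Big)^{-1}v .
\]
With \eqref{laplace} and \eqref{var}, this is the upper bound in \eqref{two}.

\subsection{The lower bound}

Define
\[
L_i(y)=\inf_{y'}\Big\{|y-y'|+\sqrt{\theta/V_i''(y')}\Big\},\qquad
d_i(y)=\frac\theta{L_i(y)^2}.
\]
As $\kappa'\to0$ this becomes $\theta/y^2$, the analogue of the effective
stiffness of a hard-sphere contact \cite{BW}. The function $L_i$ is
$1$-Lipschitz and at least $2\sqrt{\theta\kappa'}$. So $d_i$ is bounded and
Lipschitz, and almost everywhere
\begin{equation}\label{self}
V_i''\le d_i,\qquad\theta\,(d_i'/d_i)^2\le4d_i .
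\end{equation}

Let $J(Y)\in\R^P$ be bounded and Lipschitz. Put $j_i=e_i\cdot J$ and
$\mathcal D=\sum_i(V_i'/\theta-\partial_i)j_i$. Then
$\E_\pi J\cdot\nabla\psi=\E_\pi\mathcal D\psi$. Use
$|v-\nabla\psi|^2\ge2J\cdot(v-\nabla\psi)-|J|^2$ in \eqref{var}, and minimize over
the value of $\psi$ at each point. This gives
\begin{equation}\label{dual}
\mathcal E(v)\ge\E_\pi\Big[2v\cdot J-|J|^2-\frac\theta z\mathcal D^2\Big].
\end{equation}
Two integrations by parts give Bochner's identity,
\begin{equation}\label{bochner}
\theta\,\E_\pi\mathcal D^2=\E_\pi\Big[\sum_iV_i''j_i^2
+\theta\sum_{i,k}\partial_kj_i\,\partial_ij_k\Big].
\end{equation}
It extends from smooth to bounded Lipschitz fields by mollification.

We choose
\[
J=\frac z5\,Gv,\qquad G=\Big(z+\sum_id_i(Y_i)\,e_ie_i^{\sf T}\Big)^{-1}.
\]
Then $\partial_kj_i=-d_k'\,(e_i^{\sf T}Ge_k)\,j_k$. The symmetric matrix
$\Pi_{ik}=\sqrt{d_id_k}\;e_i^{\sf T}Ge_k$ has its spectrum in $[0,1]$. So
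$\sum_k\Pi_{ik}^2\le1$ for every $i$, and
\[
\sum_{i,k}\partial_kj_i\,\partial_ij_k
=\sum_{i,k}\Pi_{ik}^2\,\frac{d_i'j_i}{d_i}\,\frac{d_k'j_k}{d_k}
\le\sum_i\Big(\frac{d_i'}{d_i}\Big)^2j_i^2 .
\]
By \eqref{self} and \eqref{bochner},
$\theta\,\E_\pi\mathcal D^2\le5\,\E_\pi\sum_id_ij_i^2$. Now \eqref{dual} gives
\[
\mathcal E(v)\ge\E_\pi\Big[2v\cdot J-\frac5z\,J^{\sf T}G^{-1}J\Big]
=\frac z5\,\E_\pi\,v^{\sf T}Gv .
\]
With \eqref{laplace} and \eqref{var}, this is the lower bound in \eqref{two}.

\subsection{The size of the stiffnesses}

Drop the index $i$, and let $\rho=\sqrt{\theta\chi}$ be the standard deviation of
$\pi_i$. A log-concave density $f$ with standard deviation $\rho$ is at most
$1/\rho$ \cite[Lemma 5.5]{LV}. Let $y_-<y_+$ be the lower and upper quartiles. If
$V'(y_+)>0$, convexity gives $\frac14\le\theta f(y_+)/V'(y_+)$. So
$V'(y_+)\le4\theta/\rho$. In the same way $V'(y_-)\ge-4\theta/\rho$.

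The set $O=\{V''>64\theta/\rho^2\}$ is an interval, possibly empty, because $V''$
is unimodal. By the bounds on $V'$, it meets $[y_-,y_+]$ in a length at most
$\rho/8$. The points of $[y_-,y_+]$ within $\rho/16$ of $O$ therefore have total
length at most $\rho/4$, and probability at most $1/4$. The remaining points of
$[y_-,y_+]$ have probability at least $1/4$. At each of them $L\ge\rho/16$, that
is, $d\le256/\chi$.

If $d(y)>K$, then $y$ lies within $K^{-1/2}$ of the interval $\{V''>K\}$. This
interval has length at most $1/K$, since $\int V''=1$. By \eqref{dens}, the event
has probability at most $2/(\theta\sqrt K)$. \qed

\section{The resolvent for selected strategies}\label{resolvent}

We prove Lemma~\ref{MP}. The argument combines the computation of Marchenko and
Pastur \cite{MarPas} with the concentration method of Guionnet and Zeitouni
\cite{GZ}. Set $d_i=0$ outside $B$, and note that $g_t(d)=t\,g_1(td)$. After
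replacing $K$ by $KT$, it suffices to show that
$\E\sup_{d\in[0,K]^N}|\varrho(d)|\to0$, where
\[
\varrho(d)=g-1+\frac1P\sum_{i=1}^N\frac{d_ig}{1+d_ig},\qquad
g=\frac{\Tr G}P,\qquad G=\Big(1+\sum_{i=1}^Nd_ie_ie_i^{\sf T}\Big)^{-1}.
\]
In this appendix constants may depend on $K$.

\emph{A fixed $d$.} Let $G_i$ be the resolvent without term $i$, and put
$q_i=e_i^{\sf T}G_ie_i$. The Sherman--Morrison formula gives
\[
1-g=\frac1P\sum_i\frac{d_iq_i}{1+d_iq_i}.
\]
Since $e_i$ is independent of $G_i$, we have $\E(q_i-\Tr G_i/P)^2\le2/P$. Also
$|\Tr G_i-\Tr G|\le1$. Hence $\E|\varrho(d)|\le C/\sqrt P$.

\emph{Concentration.} We have $1-g=P^{-1}\sum_jf(s_j)$, where $f(s)=s^2/(1+s^2)$
and the $s_j$ are the singular values of $\operatorname{diag}(d)^{1/2}\Xi$. Since
$f''$ is integrable, $f$ is a difference of two even, convex, Lipschitz
functions that vanish at zero. For each of these, the sum over singular values
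is a convex function of the matrix, and is $C\sqrt P$-Lipschitz in the
Hilbert--Schmidt norm. So $g$ is a difference of two convex $(C/P)$-Lipschitz
functions of the signs $a_i^\mu$.

Talagrand's inequality \cite{BLM} states that a convex $L$-Lipschitz function of
independent signs deviates from its mean by more than $u$ with probability at
most $Ce^{-cu^2/L^2}$. For fixed $d$, the quantity $\varrho(d)$ is a
$C$-Lipschitz function of $g$. Thus for fixed $u>0$ and large $P$,
\[
\Prob\big(|\varrho(d)|>u\big)\le Ce^{-cu^2P^2}\qquad\text{for every }d\in[0,K]^N .
\]

\emph{All $d$ at once.} We have $|\partial g/\partial d_i|\le1/P$ and $g\le1$. So
$\varrho$ is $C$-Lipschitz in $d$ for the supremum norm. A grid of mesh $u$ in
$[0,K]^N$ has at most $(2+K/u)^N=e^{O(P)}$ points. A union bound shows that
$\sup_d|\varrho(d)|\le Cu$ with probability tending to one. Since $u$ is arbitrary
and $|\varrho|\le1+n_s$, the lemma follows. \qed

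\begin{thebibliography}{99}
\bibitem{CMZ} D. Challet, M. Marsili and Y.-C. Zhang, Modeling market mechanism
with minority game, Physica A \textbf{276}, 284 (2000); cond-mat/9909265.
\bibitem{CZ} D. Challet and Y.-C. Zhang, Physica A \textbf{246}, 407 (1997).
\bibitem{Toth} B. T\'oth \emph{et al.}, Anomalous price impact and the critical
nature of liquidity in financial markets, Phys. Rev. X \textbf{1}, 021006
(2011); arXiv:1105.1694.
\bibitem{Barato} A. C. Barato, I. Mastromatteo, M. Bardoscia and M. Marsili,
Impact of meta-order in the Minority Game, Quant. Finance \textbf{13}, 1343
(2013); arXiv:1112.3908.
\bibitem{Donier} J. Donier, J. Bonart, I. Mastromatteo and J.-P. Bouchaud, A
fully consistent, minimal model for non-linear market impact, Quant. Finance
\textbf{15}, 1109 (2015); arXiv:1412.0141.
\bibitem{Farmer} J. D. Farmer, A. Gerig, F. Lillo and H. Waelbroeck, How
efficiency shapes market impact, Quant. Finance \textbf{13}, 1743 (2013);
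arXiv:1102.5457.
\bibitem{BGPW} J.-P. Bouchaud, Y. Gefen, M. Potters and M. Wyart, Quant. Finance
\textbf{4}, 176 (2004).
\bibitem{JR} P. Jusselin and M. Rosenbaum, Math. Finance \textbf{30}, 1309
(2020).
\bibitem{SM} L. Saddier and M. Marsili, A Bayesian theory of market impact,
J. Stat. Mech. (2024).
\bibitem{Bonart} J. F. Bonart, Diffusive in plain sight: An inconspicuous law of
market impact, arXiv:2606.07059.
\bibitem{CM} D. Challet and M. Marsili, Phys. Rev. E \textbf{68}, 036132 (2003);
cond-mat/0210549.
\bibitem{MC} M. Marsili and D. Challet, Continuum time limit and stationary
states of the Minority Game, Phys. Rev. E \textbf{64}, 056138 (2001);
cond-mat/0102257.
\bibitem{DLBW} E. DeGiuli, E. Lerner, C. Brito and M. Wyart, Proc. Natl. Acad.
Sci. USA \textbf{111}, 17054 (2014); arXiv:1402.3834.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge
University Press, 2018), Sec. 4.4.
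\bibitem{ZHT} H. Zou, T. Hastie and R. Tibshirani, Ann. Statist. \textbf{35},
2173 (2007).
\bibitem{Szarek} S. J. Szarek, Studia Math. \textbf{58}, 197 (1976).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration
Inequalities} (Oxford University Press, 2013).
\bibitem{KV} C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. \textbf{104},
1 (1986); A. De Masi, P. A. Ferrari, S. Goldstein and W. D. Wick, J. Stat.
Phys. \textbf{55}, 787 (1989).
\bibitem{BW} C. Brito and M. Wyart, Europhys. Lett. \textbf{76}, 149 (2006).
\bibitem{LV} L. Lov\'asz and S. Vempala, Random Struct. Algorithms \textbf{30},
307 (2007).
\bibitem{MarPas} V. A. Marchenko and L. A. Pastur, Math. USSR Sb. \textbf{1},
457 (1967).
\bibitem{GZ} A. Guionnet and O. Zeitouni, Electron. Commun. Probab. \textbf{5},
119 (2000).
\end{thebibliography}

\end{document}
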